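\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem*{definition}{Definition}
\newtheorem*{remark}{Remark}
\newtheorem*{Aone}{(A.1)}
\newtheorem*{Atwo}{(A.2)}
\newtheorem*{Athree}{(A.3)}
\newtheorem*{Afour}{(A.4)}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\real}{\mathbb R}
\newcommand{\X}{\mathbf X}
\newcommand{\B}{\mathbf B}
\newcommand{\U}{\mathbf U}
\newcommand{\V}{\mathbf V}
\newcommand{\A}{\mathbf A}
\newcommand{\G}{\mathbf G}
\newcommand{\Hb}{\mathbf H}
\newcommand{\I}{\mathbf I}
\newcommand{\M}{\mathbf M}
\newcommand{\R}{\mathbf R}
\newcommand{\Pj}{\mathbf P}
\newcommand{\Q}{\mathbf Q}
\newcommand{\Ex}{\mathcal E}
\newcommand{\spc}{\mathcal S}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
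\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\KL}{KL}

\title{\bf A Square-Root Law for Sufficient Dimension Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional variance estimation was proposed as a way to find a sufficient reduction without estimating the link function. We determine how much can be gained by doing so. If the candidate reductions have entropy $t$ and the link has effective dimension $D$, a reduction can be found from order $t+\sqrt{tD}$ observations, whereas the link requires order $D$. For Gaussian predictors in $\real^p$ and regressions identified by their expansion up to degree $d$, the minimax risk for the $k$-dimensional mean subspace is of order $\min\{1,(pk/n)(1+k^d/n)\}$, for every $k\le p/2$. The subspace can therefore be estimated consistently at sample sizes where no method, even one given the true subspace, can be guaranteed to predict better than a constant. The upper bounds rest on an estimate valid for every known predictor distribution. For Lipschitz links and fixed $k$, a conditional variance estimator with sparsely occupied slices attains the same law when the predictor distribution is unknown, again with a matching lower bound.
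\end{abstract}

\section{Introduction}

Let a real response $Y$ and a vector $\X\in\real^p$ of predictors be related by
\begin{equation}\label{model}
Y=m(\X)+\epsilon,\qquad m(x)=g(\B^Tx),
\end{equation}
where $\epsilon$ is independent of $\X$, with mean zero and variance $\eta^2$. The link $g$ is unknown, and so is the matrix $\B$, which belongs to the Stiefel manifold $\spc(p,k)=\{\U\in\real^{p\times k}:\U^T\U=\I_k\}$. Sufficient dimension reduction seeks the mean subspace $\spn\{\B\}$ \cite{CookLi} from $n$ independent observations.

The two unknowns can differ greatly in size. The subspace has about $pk$ parameters, while the effective dimension of the link grows rapidly with $k$ and with the roughness of $g$. Moment methods \cite{Li91,Li92} avoid the link, but need the linearity condition and find only the directions that their moments reveal. Forward methods \cite{Hristache,Xia} fit the link or its gradient locally.

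Fertl and Bura \cite{FB} proposed a third approach. Their \textit{conditional variance estimator} minimizes the variance of $Y$ within thin slices parallel to a candidate for $\spn\{\B\}^\perp$. They suggested that it may owe its advantages to not estimating $g$. Their consistency theorem cannot decide this, since it requires the number of observations per slice to diverge, and then the slice means estimate the link as well. This leaves the question of whether the reduction is statistically easier to find than the regression, and by how much.

We show that the number of observations required is
\begin{equation}\label{law}
n\asymp t+\sqrt{tD},
\end{equation}
where $t$ is the entropy of the candidate subspaces and $D$ is the effective dimension of the link. When $D>t$, this is the geometric mean of the two sizes. Theorem~\ref{oracle} gives the upper bound for any known predictor distribution. We prove that \eqref{law} is sharp in three settings: subspace estimation for every $k\le p/2$, where we also obtain the minimax rate (Theorem~\ref{minimax}); Sobolev links without an identifiability condition (Theorem~\ref{sobolev}); and Lipschitz links under an unknown predictor distribution (Theorem~\ref{unknown}).

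Minimax rates with growing $p$ and $k$ are known for models identified by the inverse mean $\E(\X\mid Y)$ \cite{Lin,Huang}. They are parametric in form, and correspond to the first term of our rate. The recent theory of efficient algorithms \cite{DPLB,DLB,LM,DKM} is aimed at fixed $k$. For example, the concentration bound for the degree-$d$ statistic of \cite{DLB} asks for $n\gtrsim p^{d/2}+pk^d$, which exceeds the number $k^d$ of coefficients of the link. The square root of $p^d$ in that work is a computational threshold. The square root in \eqref{law} holds for all estimators.

It is well known that the norm of a $D$-dimensional signal is accessible from $\sqrt D$ observations \cite{Ingster}. This has been used to estimate explained variance \cite{KV}, to compare regression models \cite{FKL}, and to estimate the error variance from close pairs \cite{Shen}. The form $t+\sqrt{tD}$ occurs in testing discrete distributions at confidence $e^{-t}$ \cite{DGPP}. In Gaussian matrix denoising, one singular subspace can be estimable when the other is not \cite{CaiZhang}, and that rate is the closest analogue of ours. To our knowledge, neither the upper nor the lower bound in \eqref{law} was known for model \eqref{model}.

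\section{Motivation}\label{motivation}

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_\op$ for the operator norm, $\|\cdot\|_q$ for the $L^q$ norm of a random variable or of a function of $\X$, and $\Pj_W$ for the orthogonal projection on a subspace or column space $W$. Positive constants $c,C$ may change from line to line. Proofs are in the Appendix.

\begin{definition}
For $\U\in\spc(p,k)$, let $\V$ be a basis of $\spn\{\U\}^\perp$. The objective function of \cite{FB} is $L(\V)=\E\Var(Y\mid\U^T\X)$. We measure the quality of $\U$ by
\[
\Ex(\U)=L(\V)-\eta^2=\|m-\E(m\mid\U^T\X)\|_2^2
\qquad\text{and}\qquad
\err(\U,\B)=\frac{\|\Pj_\U-\Pj_\B\|}{\sqrt{2k}}.
\]
\end{definition}

The first quantity is the predictive variance lost by the reduction. The second lies in $[0,1]$ and is the error measure used in \cite{FB}. Let $d\ge2$ and $\kappa\ge100$ be fixed, and let $m_{\le d}$ be the $L^2$ projection of $m$ on polynomials of degree at most $d$. Each theorem states which of the following assumptions it uses.

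\begin{Aone}
$\X\sim N(0,\I_p)$ and $\epsilon\sim N(0,1)$.
\end{Aone}
\begin{Atwo}
$\E\, m(\X)^4\le\kappa$, and $\E(v^T\nabla m_{\le d}(\X))^2\ge1/(\kappa k)$ for every unit vector $v\in\spn\{\B\}$.
\end{Atwo}
\begin{Athree}
$m$ is weakly differentiable, $\E\, m(\X)^2\le1$ and $\E\|\nabla m(\X)\|^2\le1$.
\end{Athree}
\begin{Afour}
$|g|\le1$, $g$ is $\Lambda$-Lipschitz, $\E\exp(\epsilon^2/\kappa)\le2$, $\E\X\X^T\preceq\kappa\I_p$, and $\U^T\X$ has a density bounded by $\kappa$ for every $\U\in\spc(p,k)$.
\end{Afour}

\begin{remark}
Under (A.1), $\E\|\nabla m_{\le d}\|^2\le d\,\E m^2$, so $1/k$ is the largest possible order in (A.2). That assumption does not require $g$ to be a polynomial, or even continuous.
\end{remark}

The source of \eqref{law} is easy to describe. The variance explained by a $D$-dimensional space of functions of $\U^T\X$ is the squared norm of $D$ coefficients. Estimating them incurs squared error $D/n$. The inner product of two independent estimates, however, is unbiased for the squared norm, and its pure noise term is of order $\sqrt D/n$. With Gaussian tails, the largest of $e^t$ such terms would be of order $(t+\sqrt{tD})/n$.

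The difficulty is that these tails are needed at probability $e^{-pk}$. Among so many projections, some make many observations nearly coincide. Taking a median over $t$ groups restores the confidence level, but gives $t\sqrt D/n$. Section~\ref{compare} removes the extra factor $\sqrt t$.

\section{Estimation}

\subsection{Comparing reductions without fitting them}\label{compare}

Let $\xi_1,\dots,\xi_n\in\real^D$ be i.i.d., with mean $\theta$ and covariance at most $\sigma^2\I$. Let $\A$ be symmetric with $\|\A\|_\op\le1$, and let $t\ge1$. With $K_0$ a large absolute constant, put
\[
D'=\max\{D,\lceil K_0t\rceil\},\quad N=\min\{\lfloor n/2\rfloor,D'\},\quad b=\lfloor n/(2N)\rfloor,\quad \gamma=\sqrt{tD'}/N.
\]

\begin{definition}
From the first half of the sample, form the means $x_1,\dots,x_N$ of disjoint blocks of size $b$. Call $S\subset\{1,\dots,N\}$ admissible if $|S|\ge(1-3\gamma)N$ and the empirical covariance of $(x_i)_{i\in S}$ is at most $64\sigma^2D'(\gamma Nb)^{-1}\I$. Let $\hat\theta$ be the mean over the first admissible set, or $0$ if there is none. Split the second half into $\lceil8t\rceil$ equal groups, and let $\widehat Q$ be the median of the group means of $\hat\theta^T\A\xi_i$.
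\end{definition}

\begin{thm}\label{quadratic}
There are absolute constants $c,C$ such that, if $r=(t+\sqrt{tD})/n\le c$, then with probability at least $1-Ce^{-t}$,
\[
|\widehat Q-\theta^T\A\theta|\le C\big(\sigma\sqrt r\,\|\A\theta\|+\sigma^2r\big).
\]
\end{thm}

Subsets with small covariance are a standard device in robust mean estimation \cite{CSV,DKP}. Here $\hat\theta$ may be far from $\theta$ in norm. We use its much greater accuracy in any one fixed direction.

Now let $\U_1,\dots,\U_M\in\spc(p,k)$. Let $\mathcal G_a$ be a space of square integrable functions of $\U_a^T\X$ of dimension at most $D$, with orthogonal projection $\Pi_a$. For each pair $(a,a')$, take an orthonormal basis $\phi$ of $\mathcal G_a+\mathcal G_{a'}$, and compute $\widehat Q_{aa'}$ from $\xi_i=Y_i\phi(\X_i)$, with $\A$ representing $\Pi_{a'}-\Pi_a$ and with $3t$ in place of $t$. Forming $\phi$ and $\A$ requires the distribution of $\X$.

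\begin{definition}
The selected reduction is $\widehat\U=\U_{\hat a}$, where $\hat a$ minimizes $\max_{a'}\widehat Q_{aa'}$.
\end{definition}

\begin{thm}\label{oracle}
Let $\X$ have any known distribution, let $m(\X)=\E(Y\mid\X)$, and suppose $\E(Y^2\mid\X)\le\sigma^2$. If $t\ge1+\log M$, then with probability at least $1-Ce^{-t}$,
\[
\|m-\E(m\mid\widehat\U^T\X)\|_2\le\|m-\Pi_{\hat a}m\|_2
\le\min_a\|m-\Pi_am\|_2+C\sigma\Big(\frac{t+\sqrt{tD}}{n}\Big)^{1/2},
\]
where $C$ is absolute.
\end{thm}

Neither model \eqref{model} nor a linearity condition is needed for this result.

\subsection{The minimax rate for the mean subspace}

Our main theorem covers bounded and growing structural dimensions together.

\begin{thm}\label{minimax}
Let $1\le k\le p/2$, and consider the models \eqref{model} that satisfy (A.1) and (A.2).
\begin{itemize}
\item[(a)] For every $n$, with constants depending only on $d$ and $\kappa$,
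\[
\inf_{\widehat\B}\ \sup_{g,\B}\ \E\err(\widehat\B,\B)^2\asymp\min\Big\{1,\ \frac{pk}{n}\Big(1+\frac{k^d}{n}\Big)\Big\}.
\]
\item[(b)] If $k\asymp p$, this rate is attained in polynomial time.
\item[(c)] Let $d\ge3$ and $n/k^d\to0$. For any estimators $\hat m$, which may depend on $\B$, there are models in the class with $\Var m(\X)\to1$ and $\|\hat m-m\|_2^2\ge1-o_P(1)$.
\end{itemize}
\end{thm}

Thus the subspace is uniformly consistently estimable if and only if $n/(pk+\sqrt{pk^{d+1}})\to\infty$. Whenever $k^{d-1}\gg p$, this includes sample sizes at which the link cannot be estimated better than by a constant. For $k=p/2$ and $d=10$, the reduction requires order $p^6$ observations and the link at least order $p^{10}$.

\subsection{Sobolev links}

The same law holds on a standard smoothness class, without identifiability. For $\delta>0$, let $n_{\rm red}$ be the least $n$ for which some estimator has $\Ex(\widehat\U)\le\delta$ with probability at least $2/3$ in every model satisfying (A.1) and (A.3). Define $n_{\rm link}$ likewise by the requirement $\|\hat m-m\|_2^2\le\delta$, where the estimator is given $\B$.

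\begin{thm}\label{sobolev}
Let $1/(d+1)<\delta<1/d$. There are constants, depending only on $\delta$, such that for $C\le k\le cp$,
\[
n_{\rm link}\asymp k^d,\qquad n_{\rm red}\asymp pk+\sqrt{pk\cdot n_{\rm link}}.
\]
\end{thm}

\subsection{Unknown predictor distribution}

For fixed $k$, slicing removes the need to know the distribution of $\X$. Put
\[
t=p\log\Lambda,\qquad R=\frac{n}{t+\sqrt{t\Lambda^k}},\qquad h^k=\frac{Rt}{n^2}.
\]
Partition $\real^k$ into cubes of side $h$. Their preimages under $x\mapsto\U^Tx$ are the slices of $\U$.

\begin{definition}
In each slice containing at least two observations, compute $(Y_i-Y_j)^2/2$ for the first two. Let $L_n(\U)$ be the average of these numbers, or $\infty$ if there are none. The \textbf{paired conditional variance estimator} $\widehat\U$ minimizes $L_n$ over a minimal $(R\Lambda)^{-1}$-net of $\spc(p,k)$.
\end{definition}

Here $nh^k\le1$, whereas assumption (H.2) of \cite{FB} reads $nh^k\to\infty$ in this notation. When $nh^k$ is small, almost every observation is alone in its slice, and the estimator uses only the rare pairs.

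\begin{thm}\label{unknown}
Fix $k$, and let $p\ge4k$ and $\Lambda\ge C$ vary with $n$. Over the models satisfying (A.4), with constants depending only on $k$ and $\kappa$:
\begin{itemize}
\item[(a)] If $R\to\infty$, the paired estimator satisfies $\sup\E\,\Ex(\widehat\U)\to0$.
\item[(b)] If $R\le c$, every estimator satisfies $\sup\E\,\Ex(\widehat\U)\ge c$.
\item[(c)] If $n/\Lambda^k\to0$, every estimator $\hat m$, even given $\B$, satisfies $\sup\E\|\hat m-m\|_2^2\ge1/2-o(1)$.
\end{itemize}
\end{thm}

\section{The Algorithm for the Minimax Rate}\label{algorithm}

Assume (A.1). Write the Hermite expansion of $m$ as $\sum_j\langle T_j,h_j(x)\rangle$, with symmetric tensors $T_j=\E\,Yh_j(\X)$ normalized so that $\E m^2=\sum_j\|T_j\|^2$. Let $\G_j$ be $T_j$ unfolded into a $p\times p^{j-1}$ matrix, and set $\G=(\G_1,\dots,\G_d)$. For a subspace $W$, let $\Q_W$ be block diagonal with blocks $\Pj_W^{\otimes(j-1)}$, $1\le j\le d$.

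Conditioning on $\Pj_W\X$ replaces $T_j$ by $\Pj_W^{\otimes j}T_j$. The variance explained by the space $\mathcal P(W)$ of polynomials of degree at most $d$ in $\Pj_W\X$ is therefore
\begin{equation}\label{F}
F(W)=\|\Pj_W\G\Q_W\|^2,\qquad\text{and}\qquad |F(W)-F(W')|\le d\,\|m\|_2^2\,\|\Pj_W-\Pj_{W'}\|_\op .
\end{equation}
Moreover $\E\nabla m_{\le d}\nabla m_{\le d}^T=\sum_{j\le d}j\G_j\G_j^T$. Under (A.2) this gives
\begin{equation}\label{gap}
\G=\Pj_\B\G\Q_\B,\qquad \G\G^T\succeq\lambda\Pj_\B,\qquad \lambda=1/(d\kappa k).
\end{equation}

The algorithm first searches for a subspace $W$ of dimension $O(k)$ that misses few directions of $\B$, and then takes one spectral step. Set
\[
r_0=\frac{pk+\sqrt{pk^{d+1}}}{n},\qquad a_i=8^{i-5}2^{-d-1}\lambda k,\qquad K=\frac{\sqrt\kappa}{2a_0}.
\]
The numbers $a_0,\dots,a_5$ and $K\ge1$ depend only on $d$ and $\kappa$. Split the sample into seven equal parts, and let $W_0=\{0\}$.

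\begin{enumerate}
\item For $i=1,\dots,5$, use part $i$ as follows. The candidates are $\{0\}$ and, for each possible dimension $1\le j\le2Kk$, a minimal $r_0^2$-net in operator norm of the $j$-dimensional subspaces $S\subset W_{i-1}^\perp$. The gain
\[
\Delta(S)=F(W_{i-1}+S)-F(W_{i-1})
\]
equals $\|\E\,Y\phi(\X)\|^2$, where $\phi$ is an orthonormal basis of $\mathcal P(W_{i-1}+S)\ominus\mathcal P(W_{i-1})$. Estimate it by Theorem~\ref{quadratic} with $\A=\I$ and $t=Cpj\log(1/r_0)$, and put $\widehat\Delta(\{0\})=0$. Set $W_i=W_{i-1}+\widehat S$, where $\widehat S$ maximizes
\[
\widehat\Delta(S)-4a_{i-1}\dim(S)/k.
\]
\item Let $W=W_5$, and let $\widehat\G$ and $\widetilde\G$ be the sample mean estimates of $\G$ from parts 6 and 7. Return the $k$ leading left singular vectors $\widehat\B$ of
\[
\widehat\Hb=\widehat\G\Q_W\widetilde\G^T\Pj_W.
\]
\end{enumerate}

When $k\asymp p$, step 1 is omitted and $W=\real^p$. Step 2 is then a split-sample form of the Hermite $U$-statistic of \cite{DLB}, summed over degrees, and costs $O(np^d+p^{d+1})$ operations.

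\section{Discussion}

The results support the explanation offered in \cite{FB}: a method that targets only the reduction can succeed with far fewer observations than the link requires. They also limit it. A complex link raises the required sample size from $t$ to $\sqrt{tD}$, and no method avoids this. Our lower bounds use random links whose value has the same distribution at every point. Averaged over the link, a single observation then carries no information about $\B$, however $Y$ is transformed.

Two questions remain open. For growing $k$ we assumed a known predictor distribution, and we do not know the optimal rate without it. Also, apart from Theorem~\ref{minimax}(b), our estimators search over exponentially many subspaces. The low-degree bounds of \cite{DLB} suggest that for small $k$ polynomial-time methods need more observations. The trade-off for intermediate $k$ is not determined here.

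\section{Appendix}

Besides standard concentration inequalities \cite{BLM}, we use three facts.

\textit{Entropy} (Szarek; see \cite{Pajor}). For $0<\alpha\le1$, the $j$-dimensional subspaces of $\real^p$ have an $\alpha$-net in operator norm of size at most $(C/\alpha)^{pj}$. For $k\le p/2$, the $\alpha$-covering number of the $k$-dimensional subspaces in the metric $\err$ lies between $(c/\alpha)^{k(p-k)}$ and $(C/\alpha)^{k(p-k)}$.

\textit{Fano's inequality.} Let $\B$ be random, let $P_\B$ be the law of the data given $\B$, and let $P_0$ be any fixed law. If each fixed $\U$ is ``good for $\B$'' with prior probability at most $e^{-s}$, then every estimator satisfies
\begin{equation}\label{fano}
\Pb(\widehat\U\text{ is good for }\B)\le\{\E\KL(P_\B,P_0)+\log2\}/s.
\end{equation}

\textit{Gaussian divergence.} If $\Sigma_0,\Sigma_1\succeq\I$, then
\begin{equation}\label{KL}
\KL(N(0,\Sigma_1),N(0,\Sigma_0))\le\tfrac12\|\Sigma_1-\Sigma_0\|^2,
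\end{equation}
because the symmetrized divergence is $\frac12\tr\{\Sigma_0^{-1}(\Sigma_1-\Sigma_0)\Sigma_1^{-1}(\Sigma_1-\Sigma_0)\}$.

\begin{proof}[Proof of Theorem~\ref{quadratic}]
Take $\sigma=1$, write $D$ for $D'$, and put $s^2=1/b$ and $\nu^2=64s^2D/(\gamma N)$. Choosing $K_0$ large and then $c$ small makes $\gamma$ smaller than any prescribed absolute constant. Since $N\le D$ and $Nb\asymp n$,
\begin{equation}\label{scales}
t\le\gamma^2N,\qquad \nu^2t/N=64s^2\gamma\le Cr,\qquad \nu^2\gamma\le CD/n.
\end{equation}
Let $\bar x_S$ be the mean over $S$. If $S$ has empirical covariance at most $\nu^2\I$, and $S'\subset S$ omits $j\le|S|/2$ points, the Cauchy--Schwarz inequality gives
\begin{equation}\label{trim}
\|\bar x_{S'}-\bar x_S\|\le2\nu\sqrt{j/|S|}.
\end{equation}

\textit{Step 1: a good subset exists with probability $1/2$.} We use the barrier argument of \cite{BSS}, as adapted to random samples in \cite{CSV}. Put $y_i=(x_i-\theta)/s$, $u_i=16(D+i)/\gamma$ and $\M_0=0$. At step $i$, let $\R=(u_i\I-\M_{i-1})^{-1}$, and accept $i$ if
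\[
y_i^T\R y_i\le1/2\qquad\text{and}\qquad y_i^T\R^2y_i\le(8/\gamma)\tr\R^2.
\]
Set $\M_i=\M_{i-1}+y_iy_i^T$ if $i$ is accepted, and $\M_i=\M_{i-1}$ otherwise. The first condition preserves $\M_i\prec u_i\I$. Let $\Phi_i=\tr(u_i\I-\M_i)^{-1}$. The Sherman--Morrison formula and a comparison of eigenvalues give
\[
\Phi_i\le\tr\R+(16/\gamma)\tr\R^2\le\Phi_{i-1}\le\Phi_0=\gamma/16.
\]
Since $\E y_iy_i^T\preceq\I$, Markov's inequality bounds the conditional probability of rejection by $2\tr\R+\gamma/8\le\gamma/4$.

Let $S_0$ be the accepted set. The conditional mean of $y_i1\{i\in S_0\}$ has norm at most one, and the martingale part of the sum of these vectors has second moment at most $ND$. Hence $\E\|\sum_{S_0}y_i\|\le N+\sqrt{ND}\le2\sqrt{ND}$. With probability at least $1/2$, therefore,
\begin{equation}\label{goodset}
|S_0|\ge(1-\gamma)N,\qquad \Big\|\sum_{S_0}y_i\Big\|\le8\sqrt{ND},\qquad \sum_{S_0}y_iy_i^T\preceq(32D/\gamma)\I.
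\end{equation}

\textit{Step 2: the error in norm.} Apply the bounded differences inequality to the Hamming distance from the event \eqref{goodset}. With probability at least $1-e^{-t}$, the sequence $(x_i)$ differs from a sequence satisfying \eqref{goodset} in at most $2\sqrt{Nt}\le2\gamma N$ places. Deleting these places from that sequence's $S_0$ gives an admissible set $S_1$. By \eqref{scales}--\eqref{goodset}, $\|\bar x_{S_1}-\theta\|\le C\sqrt{D/n}$. For any other admissible $S$, apply \eqref{trim} to $S\cap S_1$ as a subset of each. It follows that
\begin{equation}\label{normerr}
\|\hat\theta-\theta\|\le C\sqrt{D/n}.
\end{equation}

\textit{Step 3: the error in a fixed direction.} Fix a unit vector $v$, put $z_i=v^Ty_i$, and let $J=\{i:|z_i|>\sqrt{N/t}\}$. Then $\E|J|\le t$ and $|\E\sum_{i\notin J}z_i|\le\sqrt{Nt}$. Bernstein's inequality shows that, with probability at least $1-Ce^{-t}$,
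\[
|J|\le Ct,\qquad\Big|\sum_{i\notin J}z_i\Big|\le C\sqrt{Nt},\qquad\sum_{i\notin J}z_i^2\le CN.
\]
An admissible $S$ omits at most $3\gamma N$ indices, so Cauchy--Schwarz gives
\[
|v^T(\bar x_{S\setminus J}-\theta)|\le Cs(\sqrt{t/N}+\sqrt\gamma)\le C\sqrt r.
\]
Also $\|\bar x_S-\bar x_{S\setminus J}\|\le C\nu\sqrt{t/N}\le C\sqrt r$ by \eqref{trim}. Taking $v$ parallel to $\A\theta$ yields
\[
|\hat\theta^T\A\theta-\theta^T\A\theta|\le C\sqrt r\,\|\A\theta\|.
\]

\textit{Step 4.} Given the first half, $\hat\theta^T\A\xi_i$ has variance at most $\|\A\hat\theta\|^2$. The median of means therefore satisfies, with probability at least $1-e^{-t}$,
\[
|\widehat Q-\hat\theta^T\A\theta|\le C\|\A\hat\theta\|\sqrt{t/n}.
\]
By \eqref{normerr}, this is at most $C(\sqrt r\,\|\A\theta\|+r)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{oracle}]
The first inequality holds because $\Pi_{\hat a}m$ is a function of $\widehat\U^T\X$. Put $e_a=\|m-\Pi_am\|_2\le\sigma$ and $r=(t+\sqrt{tD})/n$. We may assume $r\le c$, since otherwise any selection satisfies the bound.

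For the pair $(a,a')$, the covariance of $Y\phi(\X)$ is at most $\sigma^2\I$. Further, $\theta^T\A\theta=e_a^2-e_{a'}^2$, $\|\A\|_\op\le1$ and $\|\A\theta\|\le e_a+e_{a'}$. By Theorem~\ref{quadratic} and a union bound, with $w=C\sigma\sqrt r$,
\[
|\widehat Q_{aa'}-(e_a^2-e_{a'}^2)|\le w(e_a+e_{a'})+w^2\quad\text{for all }a,a',
\]
with the stated probability. Let $*$ minimize $e_a$. Writing $x=e_{a'}-e_*\ge0$,
\[
\widehat Q_{*a'}\le(2e_*+x)(w-x)+w^2\le2we_*+5w^2/4.
\]
The same bound holds for $\widehat Q_{\hat a*}$ by the definition of $\hat a$. Hence $e_{\hat a}^2-we_{\hat a}\le(e_*+3w/2)^2$, which implies $e_{\hat a}\le e_*+5w/2$.
\end{proof}

In the next two lemmas, (A.1) and (A.2) hold and constants depend on $d$ and $\kappa$. For a polynomial $f$ of degree at most $d$, Gaussian hypercontractivity gives
\begin{equation}\label{hyper}
\E\,Y^2f(\X)^2\le\|Y\|_4^2\|f\|_4^2\le3^d\|Y\|_4^2\|f\|_2^2\le C\|f\|_2^2.
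\end{equation}
This supplies the value of $\sigma^2$ used in Section~\ref{algorithm}.

\begin{lemma}\label{search}
If $r_0\le c$, then with probability at least $1-Cr_0^2$ the subspace $W=W_5$ satisfies
\begin{equation}\label{stable}
F(W+S)-F(W)\le2^{-d-1}\lambda\dim S+e\qquad\text{whenever }\dim S\le k,
\end{equation}
with $e=Cr_0^2$. In all cases $\dim W\le10Kk$.
\end{lemma}

\begin{proof}
The bound on the dimension holds by construction. Condition on the rounds before round $i$. For a candidate of dimension $j$, the basis $\phi$ has at most $Cjk^{d-1}$ elements. The quantity $r$ in Theorem~\ref{quadratic} is thus at most $C(j/k)r_0\log(1/r_0)$. There are at most $(C/r_0^2)^{pj}$ such candidates. So, outside an event of probability $Cr_0^2$, all candidates satisfy
\begin{equation}\label{gainerr}
|\widehat\Delta(S)-\Delta(S)|\le\omega\{\Delta(S)+\dim(S)/k\},\qquad\omega=C\sqrt{r_0\log(1/r_0)}.
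\end{equation}
We may assume $\omega\le\min\{a_0,1/4\}$.

Say that $W$ has property $(a,e)$ if $F(W+S)-F(W)\le a\dim(S)/k+e$ for all subspaces $S$ with $\dim S\le Kk$. Since $F\le\sqrt\kappa$, $W_0$ has property $(a_0,\sqrt\kappa)$.

Suppose $W_{i-1}$ has property $(a,e)$ with $a=a_{i-1}$, and put $\hat x=\dim(\widehat S)/k$. Comparing $\widehat S$ with $\{0\}$ and using \eqref{gainerr} gives $\Delta(\widehat S)\ge2a\hat x$. In particular $\hat x\le K$. The property then gives $\Delta(\widehat S)\le a\hat x+e$, and so
\[
\hat x\le e/a,\qquad\Delta(\widehat S)\le2e.
\]
Take any $S$ with $x=\dim(S)/k\le K$, and put $\Delta'=F(W_i+S)-F(W_i)$. By \eqref{F}, some candidate has dimension at most $k(\hat x+x)$ and gain at least $\Delta(\widehat S)+\Delta'-Cr_0^2$. Comparing $\widehat S$ with this candidate gives
\[
(1-\omega)\Delta'\le(4a+\omega)x+2\omega\{\Delta(\widehat S)+\hat x\}+Cr_0^2.
\]
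Thus $W_i$ has property $(8a,\,C(\omega e+r_0^2))$. Since $\omega^5\le Cr_0^2$, five rounds give property $(a_5,Cr_0^2)$, which implies \eqref{stable}.
\end{proof}

\begin{lemma}\label{spectral}
If a fixed subspace $W$ of dimension $w$ satisfies \eqref{stable}, then step 2 of the algorithm gives
\[
\E\err(\widehat\B,\B)^2\le C\frac{pk}{n}\Big(1+\frac{w^d}{n}\Big)+Ce.
\]
\end{lemma}

\begin{proof}
Choose an orthonormal basis $b_1,\dots,b_k$ of $\spn\{\B\}$ that diagonalizes $\Pj_\B\Pj_W\Pj_\B$. Let $S$ be spanned by those $b_i$ with $\|\Pj_Wb_i\|^2<1/2$, and put $W'=W+S$. This space contains $b_i$ for $b_i\in S$, and $\Pj_Wb_i$ for the other indices. These $k$ vectors are mutually orthogonal, and the $i$th is orthogonal to $b_l$ for $l\ne i$. Hence $\Pj_\B\Pj_{W'}\Pj_\B\succeq\Pj_\B/2$. Taking tensor powers and using \eqref{gap},
\begin{equation}\label{retained}
\G\Q_{W'}\G^T\succeq2^{1-d}\lambda\Pj_\B.
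\end{equation}
Since $W\subset W'$,
\[
F(W')-F(W)=\|\Pj_{W'}\G\Q_{W'}-\Pj_W\G\Q_W\|^2
\ge\|(\Pj_{W'}-\Pj_W)\G\Q_{W'}\|^2\ge2^{-d}\lambda\dim S.
\]
Together with \eqref{stable}, this shows $F(W')-F(W)\le2e$.

By \eqref{retained}, $\Pj_{W'}\G\Q_{W'}$ has $k$ singular values at least $(2^{-d}\lambda)^{1/2}$. By Mirsky's inequality, $\Pj_W\G\Q_W$ has at least $k-Cke$ singular values exceeding half this number. Put $\Hb=\G\Q_W\G^T\Pj_W$. Its columns lie in $\spn\{\B\}$, and $\Pj_W\Hb=(\Pj_W\G\Q_W)(\Pj_W\G\Q_W)^T$. So $\Hb$ has at least $k-Cke$ singular values exceeding $c/k$.

Since $\Hb$ has rank at most $k$, the definition of $\widehat\B$ gives $\|(\I-\Pj_{\widehat\B})\Hb\|\le2\|\widehat\Hb-\Hb\|$. Expanding in the left singular vectors of $\Hb$,
\begin{equation}\label{perturb}
\err(\widehat\B,\B)^2=k^{-1}\|(\I-\Pj_{\widehat\B})\Pj_\B\|^2\le Ck\|\widehat\Hb-\Hb\|^2+Ce.
\end{equation}

By \eqref{hyper}, every linear functional of $\widehat\G$ or $\widetilde\G$ with unit Frobenius norm has variance at most $C/n$. Thus $\E\|(\widehat\G-\G)\M\|^2\le Cp\|\M\|^2/n$ for a fixed matrix $\M$, and likewise for $\widetilde\G$. Also $\E\|\Pj_W\widetilde\G\Q_W\|^2\le C(1+w^d/n)$. Now
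\[
\widehat\Hb-\Hb=(\widehat\G-\G)\Q_W\widetilde\G^T\Pj_W+\G\Q_W(\widetilde\G-\G)^T\Pj_W.
\]
Independence gives $\E\|\widehat\Hb-\Hb\|^2\le C(p/n)(1+w^d/n)$. Substitute this in \eqref{perturb}.
\end{proof}

We next construct the random link for the lower bounds. Let $s_1,\dots,s_{D_0}$ be an orthonormal basis of the spherical harmonics of degree $d$, for the uniform probability on the unit sphere of $\real^k$. Then $D_0\asymp k^d$. With independent standard normal $\zeta_a$, put
\begin{equation}\label{prior}
g_\zeta(z)=D_0^{-1/2}\sum_{a=1}^{D_0}\zeta_as_a(z/\|z\|).
\end{equation}
By the addition formula and Laplace's integral \cite{AH}, the covariance of $g_\zeta(z)$ and $g_\zeta(z')$ is
\begin{equation}\label{gegenbauer}
\varphi(u)=\E\big(u+\mathrm i\sqrt{1-u^2}\,\Omega\big)^d.
\end{equation}
Here $u$ is the cosine of the angle between $z$ and $z'$, and $\Omega$ is one coordinate of a uniform unit vector in $\real^{k-1}$. In particular the variance $\varphi(1)=1$ does not depend on $z$.

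\begin{lemma}\label{priorlemma}
Assume (A.1), and let $m(x)=\tau g_\zeta(\B^Tx)$ with $0<\tau\le1$ fixed. Let $P_\B$ be the law of the sample, averaged over $\zeta$. The following hold for large $k$, with limits taken as $k\to\infty$.
\begin{itemize}
\item[(i)] $\E\,m(\X)=0$. In probability, $\|m\|_2^2\to\tau^2$, $\|m-m_{\le d}\|_2\to0$ and $\E\|\nabla m\|^2\to d\tau^2$. With probability at least $0.97$, $\E m^4\le100$. For some $\beta_k\to1$, with probability tending to one,
\[
\|\G\G^T-(\tau^2\beta_k^2/k)\Pj_\B\|_\op\le Ck^{-d/2}.
\]
\item[(ii)] There is a law $P_0$ with $\KL(P_\B,P_0)\le\frac12\min\{n,n^2/D_0\}$ for all $\B$.
\item[(iii)] $\KL(P_\B,P_{\B'})\le Cn^2k^{-d}\err(\B,\B')^2$.
\item[(iv)] If $n<D_0$, then for any estimator given $\B$, $\|\hat m-m\|_2^2$ is stochastically at least $\tau^2\chi^2_{D_0-n}/D_0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Take $\tau=1$ and $Z\sim N(0,\I_k)$. We have $\|m\|_2^2=\|\zeta\|^2/D_0\to1$. The eigenvalue of the spherical Laplacian and $\E\|Z\|^{-2}=1/(k-2)$ give
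\[
\E\|\nabla m\|^2=\frac{d(d+k-2)}{k-2}\|m\|_2^2.
\]
The average of $\E m^4$ over $\zeta$ is $3$, so Markov's inequality applies.

A polynomial of degree at most $d$ is a sum of terms $\|z\|^{2i}f_l(z)$, with $f_l$ harmonic and homogeneous of degree $l$, and $2i+l\le d$. The link is orthogonal to all such terms with $l<d$. Its projection is therefore a multiple of $\|z\|^dg_\zeta(z)$, has Hermite degree exactly $d$, and has norm $\beta_k\|m\|_2$, where
\[
\beta_k=\E\|Z\|^d/(\E\|Z\|^{2d})^{1/2}\to1.
\]
Thus $\zeta\mapsto\G$ is $\beta_kD_0^{-1/2}$ times an isometry. For a unit $v\in\spn\{\B\}$, the variable $\|\G^Tv\|^2$ is a weighted sum of independent $\chi_1^2$ variables. Its weights are at most $1/D_0$ and, by rotation invariance, sum to $\beta_k^2/k$. With probability at least $1-2e^{-3k}$, it is within $C(D_0^{-1/2}+k/D_0)\le Ck^{-d/2}$ of its mean. A $1/4$-net of the sphere, of size $9^k$, gives the operator bound.

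(ii) Given the predictors, the responses have law $N(0,\I+\tau^2\mathbf K_\B)$. The matrix $\mathbf K_\B$ has unit diagonal and, by orthonormality, off-diagonal entries with second moment $1/D_0$. Its expected divergence from $N(0,(1+\tau^2)\I)$ is at most $n^2/(2D_0)$ by \eqref{KL}. Its divergence from $N(0,\I)$ is at most $\frac12\tr\mathbf K_\B=n/2$. Choose the better reference law.

(iii) For independent predictors $\X,\X'$, put
\[
u_\B=\frac{\X^T\Pj_\B\X'}{\|\Pj_\B\X\|\,\|\Pj_\B\X'\|},\qquad \M=\Pj_\B-\Pj_{\B'}.
\]
Fix $q$. Since $\tr\M=0$, both $\X^T\M\X'$ and $\X^T\M\X$ have $L^q$ norm at most $C\|\M\|$. For large $k$, the $L^q$ norms of $\X^T\Pj_\B\X'$ and $\|\Pj_\B\X\|^{-2}$ are at most $C\sqrt k$ and $C/k$. H\"older's inequality and $|x^{-1/2}-y^{-1/2}|\le|x-y|(x^{-3/2}+y^{-3/2})$ now give
\[
\|u_\B\|_q\le Ck^{-1/2},\qquad\|u_\B-u_{\B'}\|_q\le C\|\M\|/k.
\]
Expanding \eqref{gegenbauer} and using $\E\Omega^{2i}\le Ck^{-i}$ gives $|\varphi'(u)|\le C(|u|+k^{-1/2})^{d-1}$. Hence
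\[
\E\{\varphi(u_\B)-\varphi(u_{\B'})\}^2\le Ck^{-d-1}\|\M\|^2.
\]
The diagonals of $\mathbf K_\B$ and $\mathbf K_{\B'}$ agree, so \eqref{KL} proves the claim.

(iv) Given the predictors, the responses depend on $\zeta$ through $n$ linear forms. The component of $\zeta$ in their common kernel, which has dimension at least $D_0-n$, remains standard normal given the data. Shifting a standard normal vector can only increase its norm stochastically.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{minimax}]
Put $\rho=(pk/n)(1+k^d/n)$. Since $\err\le1$, the upper bounds need proof only for small $\rho$. Then $r_0^2\le2\rho$, and Lemmas~\ref{search} and~\ref{spectral} give the upper bound in (a). For (b), apply Lemma~\ref{spectral} with $W=\real^p$ and $e=0$.

For the lower bound, fix $0<u\le1$. Cover the $k$-dimensional subspaces by balls of radius $u$, and take a maximal $c_1u$-separated set. If $c_1$ is a small absolute constant, the entropy bounds show that one ball contains at least $e^{10pk}$ separated points. Let $\B$ be uniform on these points.

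Suppose a fixed or random link gives $\KL(P_\B,P_{\B'})\le J\err(\B,\B')^2$, and satisfies (A.2) with probability at least $0.9$. Take $u^2=\min\{1,pk/(4J)\}$. Apply \eqref{fano}, with the law at one of the points as $P_0$. Every estimator has $\err\ge c_1u/2$ with probability at least $0.8$, so the minimax risk is at least $c\min\{1,pk/J\}$.

The fixed link $(\|z\|^2-k)/\sqrt{2k}$ satisfies (A.2) and has $J=n$. For $d\ge3$ and large $k$, Lemma~\ref{priorlemma}(i) and (iii) show that $g_\zeta$ qualifies, with $J=Cn^2k^{-d}$. These give the two terms of $\rho$. If $d=2$ or $k$ is bounded, then $\min\{1,\rho\}\le C\min\{1,pk/n\}$, and the first link suffices.

For (c), Lemma~\ref{priorlemma}(iv) gives $\|\hat m-m\|_2^2\ge1-o_P(1)$ under the prior with $\tau=1$. This remains true conditionally on the event, of probability at least $0.9$, that (A.2) holds and $\Var m(\X)=1+o(1)$. It therefore holds along some sequence of links in that event.
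\end{proof}

\begin{proof}[Proof of Theorem~\ref{sobolev}]
\textit{Upper bounds.} Assumption (A.3) gives $\sum_jj\|T_j\|^2\le1$, so $\|m-m_{\le d}\|_2^2\le1/(d+1)$. The Gaussian logarithmic Sobolev inequality gives $\E\,m^2\log_+m^2\le3$. For any $\alpha>0$ there is thus a level $\sigma=\sigma(\alpha)$ such that $\bar Y$, the response clipped at $\pm\sigma$, satisfies $\|Y-\bar Y\|_2\le\alpha$ throughout the class.

Apply Theorem~\ref{oracle} to $\bar Y$, an $\alpha$-net in operator norm, and the spaces $\mathcal P(\U_a)$. Here $t=Cpk$ and $D\le Ck^d$. By \eqref{F}, with probability at least $2/3$,
\[
\Ex(\widehat\U)^{1/2}\le\Big(\frac1{d+1}+d\alpha\Big)^{1/2}+2\alpha+C\sqrt{r_0}.
\]
This is at most $\sqrt\delta$ if first $\alpha$ and then $r_0$ are small enough. When $\B$ is given, estimate the coefficients in $\mathcal P(\B)$ by sample means using $\bar Y$. The bias is at most $(d+1)^{-1/2}+\alpha$ and the variance at most $\sigma^2D/n$. Hence $n_{\rm link}\le Ck^d$.

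\textit{Lower bounds.} Use $\tau g_\zeta$ with $\delta<\tau^2<1/d$. By Lemma~\ref{priorlemma}(i), it satisfies (A.3) with probability tending to one. Part (iv) gives $n_{\rm link}\ge cD_0$.

Let $\B$ be uniform on $\spc(p,k)$. By part (i), with probability tending to one and for all $\U$,
\[
\Ex(\U)\ge\|m\|_2^2-\|m-m_{\le d}\|_2^2-F(\U)\ge\tau^2-o(1)-C\|\Pj_\U\B\|^2/k.
\]
Thus $\Ex(\U)\le\delta$ forces $\|\Pj_\U\B\|^2\ge c_2k$. For fixed $\U$, the function $\B\mapsto\|\Pj_\U\B\|$ is $1$-Lipschitz, with second moment $k^2/p$. If $k\le c_2p/4$, concentration on the special orthogonal group \cite{Meckes} bounds the prior probability of $\|\Pj_\U\B\|^2\ge c_2k$ by $e^{-cpk}$. By \eqref{fano} and part (ii), success probability $2/3$ requires $\min\{n,n^2/D_0\}\ge cpk$. This is the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{unknown}]
(a) Fix $\U$. Let $\pi_j$ be the probability of slice $j$, let $e_j\le1$ be the variance of $m(\X)$ within it, and let $I_j$ indicate that it contains at least two observations. Since $n\pi_j\le\kappa nh^k\le\kappa$, we have $\E I_j\asymp n^2\pi_j^2$. Also $\sum_j\pi_j^2\asymp h^k$. The upper bound follows from the bounded density, and the lower bound holds because $Ch^{-k}$ cubes carry half the mass. Therefore
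\[
\mu=\sum_j\E I_j\asymp Rt,\qquad \bar e(\U)=\mu^{-1}\sum_je_j\E I_j\asymp h^{-k}\sum_j\pi_j^2e_j.
\]
The $I_j$ are increasing functions of multinomial counts, so they are negatively associated and obey Chernoff's bounds \cite{DR}. For $0<u<1$, both $\sum I_j$ and $\sum e_jI_j$ are within $u\mu$ of their means, except with probability $Ce^{-cu^2\mu}$. Given the slice of every observation, the terms of $L_n(\U)$ are independent and uniformly subexponential, with means $\eta^2+e_j$. Bernstein's inequality then gives
\[
\Pb\big(|L_n(\U)-\eta^2-\bar e(\U)|>u\big)\le Ce^{-cu^2Rt}.
\]
The logarithm of the size of the net is at most $pk\log(CR\Lambda)=o(Rt)$. So $L_n-\eta^2-\bar e\to0$ in probability, uniformly over the net and the models.

Let $\U_0$ be the net point nearest to $\B$. Comparing $m(\X)$ with the value of $g$ at the center of the cube containing $\U_0^T\X$ gives
\[
\bar e(\U_0)\le C\sum_j\pi_je_j\le C(R^{-2}+\Lambda^2h^2)\to0,
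\]
because $(\Lambda h)^k\le1/R$. Hence $\bar e(\widehat\U)\to0$ in probability. For any $\U$ and $H\ge1$, apply Cauchy--Schwarz to the cubes meeting $[-H,H]^k$, and Markov's inequality to the others:
\[
\Ex(\U)\le\sum_j\pi_je_j\le C\{H^k\bar e(\U)\}^{1/2}+\kappa k/H^2.
\]
Let $n\to\infty$ and then $H\to\infty$. Since $\Ex\le1$, this proves (a).

(b) Take the Gaussian predictors and errors of (A.1). Let $\psi$ be Lipschitz, equal to one on $[0,1]^k$ and zero outside $[-1,2]^k$. Let $\vartheta_j$, $j\in\mathbb Z^k$, be independent and uniform on $[0,2\pi]$. The sum $\sum_j\vartheta_j\psi(z-j)$ is $a$-Lipschitz for a constant $a=a(k)$. Put
\[
\Psi(z)=2az_1+\sum_j\vartheta_j\psi(z-j),\qquad g(z)=\cos\Psi\big(\Lambda z/(3a)\big).
\]
Then (A.4) holds. For every $z$, the value $g(z)$ is distributed as the cosine of a uniform angle, and is independent of the values of $g$ outside a ball of radius $C/\Lambda$ about $z$.

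Fix the last $k-1$ columns of $\B$, and let the first column $b_1$ be uniform on the unit sphere of their orthogonal complement. Call observation $i$ isolated if no other $\B^T\X_l$ is within $C/\Lambda$ of $\B^T\X_i$. It fails to be isolated with probability at most $Cn/\Lambda^k$.

Let $P_0$ make the responses i.i.d.\ copies of $\cos\vartheta_0+\epsilon$, independent of the predictors. Given $\B$ and the predictors, the isolated responses have exactly this law and are independent of the rest. By convexity of the divergence, each remaining response contributes at most $2$. Thus
\begin{equation}\label{KLslice}
\KL(P_\B,P_0)\le C\min\{n,n^2/\Lambda^k\}.
\end{equation}

For fixed $\U$, let $S$ be the orthogonal complement of the columns of $\U$ and the last $k-1$ columns of $\B$. Then $\dim S\ge p/2$. Suppose that $\ell=\Lambda\|\Pj_Sb_1\|/3\ge1$, and let $v$ be the unit vector along $\Pj_Sb_1$. Given $\X-vv^T\X$, the variable $m(\X)$ is the cosine of a Lipschitz function of $v^T\X\sim N(0,1)$ with derivative in $[\ell,3\ell]$. The preimages of any angle are at least $2\pi/(3\ell)$ apart. The phase modulo $2\pi$ therefore has density at most $\ell^{-1}\{1+3\ell/(2\pi)\}\le2$, and the conditional variance of its cosine is at least an absolute constant $c_3$. Since $v\perp\spn\{\U\}$, we get $\Ex(\U)\ge c_3$.

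Consequently $\Ex(\U)<c_3$ forces $\|\Pj_Sb_1\|<3/\Lambda$. This event has prior probability at most $(C/\Lambda)^{p/2}\le e^{-ct}$. By \eqref{fano} and \eqref{KLslice}, every estimator has $\Ex(\widehat\U)\ge c_3$ with probability at least $1/2$ when $R\le c$ and $\Lambda\ge C$.

(c) Under the same prior, a new predictor is isolated from the sample with probability at least $1-Cn/\Lambda^k$. On this event the value of $m$ there is independent of the data and has variance $1/2$.
\end{proof}

\end{document}
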